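# Homeostasis under unknown covariate shift: the sharp trade-off among model accuracy, prediction validity and prediction efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction remains valid under a wrong learning model when the new subject comes from the observed population. Xie and Zheng call this property homeostasis and show that it is lost when the covariate distribution changes. We determine the price of restoring it. The regression function and the error distribution are arbitrary, and the new covariate may follow any unknown distribution whose likelihood ratio has second moment at most $\Gamma$. When the errors are independent of the covariates and each of $m$ calibration subjects is measured twice, we construct upper and lower predictive distributions that are valid in finite samples, at all levels and under all such shifts. If the learning model happens to have uniform error $r$, and the errors have bounded density and variance, their distance from the true conditional distribution is at most of order
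$$\min\Big\{1,\ \min_{k\ge1}\Gamma^{1/(2k)}\big(r+k\,m^{-1/(4k)}\big)\Big\}.$$
We prove a matching minimax lower bound for all $m$, $\Gamma\ge 2$ and $r$. Thus any polynomially accurate model allows both validity and oracle efficiency for $\Gamma=m^\beta$ with $\beta<1/2$, whereas even the true model does not at $\beta=1/2$. When the errors may depend on the covariates, $J$ measurements per subject give the same formula with $k\le J/2$.

*Keywords:* Conformal prediction; Predictive distribution; Covariate shift; Model mis-specification; Minimax rate

## 1. Introduction

Consider $m$ calibration subjects and one new subject. Subject $i$ has a covariate $\mathbf x_i$ in a Euclidean space and $J\ge1$ responses $y_{i1},\dots,y_{iJ}$, which are conditionally independent draws from a distribution function $F(\cdot\mid\mathbf x_i)$. For the new subject we see $\mathbf x_{new}$ and wish to predict $y_{new}$. A learning model $\mu_1(\cdot)$ has been trained on separate data and is treated as fixed. The subjects are independent, and
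$$\mathbf x_1,\dots,\mathbf x_m\overset{iid}{\sim}P,\qquad \mathbf x_{new}\sim P',\qquad y_{new}\mid\mathbf x_{new}\sim F(\cdot\mid\mathbf x_{new}).\tag{1}$$

If $P'=P$, conformal prediction is valid however wrong $\mu_1$ is; cf. [17]. Xie and Zheng [19] named this *homeostasis* and traced it to a cancellation between the bias of the point predictor and the shift of the residuals. They examined the case $P'\ne P$ under two scenarios for the errors:

* **(i)** $y=\mu_0(\mathbf x)+\epsilon$, with $\epsilon$ independent of $\mathbf x$;
* **(ii)** the distribution of the error may depend on $\mathbf x$.

They found that the usual procedures lose validity under a wrong model in both scenarios, and in scenario (ii) even under the true mean function. They pointed to a trade-off among accuracy, validity and efficiency, and asked for a better understanding of the error assumptions. This article determines that trade-off, over all procedures and in both scenarios.

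For validity we put no condition on $P$, on the measurable function $\mu_0$, or on the error distribution. Of the unknown $P'$ we assume only that $P'\ll P$ and, for a given $\Gamma\ge2$,
$$\int (dP'/dP)^2\,dP\le\Gamma.\tag{2}$$
This covers all likelihood ratios bounded by $\Gamma$. In particular, it covers conditioning on any subpopulation of probability at least $1/\Gamma$.

The answer involves a single function. For a model error $r\ge0$ and $K\in\{0,1,\dots,\infty\}$, let
$$A_k=\Gamma^{1/(2k)}r,\qquad B_k=k\,\Gamma^{1/(2k)}m^{-1/(4k)},\qquad \psi_K=\min\Big\{1,\ \min_{1\le k\le K}(A_k+B_k)\Big\},\tag{3}$$
where $k$ runs over integers and $\psi_0=1$. Suppose the model error is measured in $L^{2K}(P)$. We show that the smallest attainable distance between a valid predictive distribution and the true conditional distribution is of order $\psi_K$ in scenario (i) with $J\ge2$, and of order $\psi_{\min(K,\lfloor J/2\rfloor)}$ in scenario (ii).

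The construction has a simple interpretation. A difference of residuals from two subjects contains both noise and model bias. A difference of two responses from one subject contains only noise, as in the classical lack-of-fit test. In scenario (i), comparing the two kinds of differences reveals truncated moments of the bias of every even order, without locating the bias in the covariate space. The moment of order $2k$ limits the damage a shift can do, which gives $A_k$. The error in estimating that moment gives $B_k$.

Earlier approaches need information about the shift or give up efficiency. Weighted conformal prediction [16] and its recent sharp analyses [8,14] use a known likelihood ratio. Methods that estimate the ratio have asymptotic guarantees (cf., e.g., [15,20]), and the exact guarantee of [7] covers a finite-dimensional family of shifts. The conditional coverage bounds of [13] contain an unobserved score estimation error. Robust validation [4] covers a whole divergence ball but does not approach the oracle. Barber et al. [2] proved that such a loss is unavoidable for distribution-free prediction with one response per subject.

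The closest work is that of Lee, Barber and Willett [10]. They use repeated measurements to bound the second moment of the conditional miscoverage by $\alpha^2$, and our statistic for $k=1$ in scenario (ii) is a relative of theirs. Under (2), their guarantee bounds the miscoverage by $\sqrt\Gamma\,\alpha$ rather than $\alpha$. To our knowledge, neither finite-sample validity over all of (2) together with oracle efficiency, nor the rate (3), has been obtained before.

Several tools are borrowed. Moments of an unknown bias are used to calibrate intervals in [1]. Deconvolution from replicates appears in [5], and band-limited functionals of a mixing distribution in [9]. Our lower bound combines the random regression functions of impossibility proofs such as [2] with moment-matching priors (cf., e.g., [3,11]). The threshold $\sqrt m$ is familiar from the detection of sparse mixtures [6].

Section 2 defines validity and efficiency and gives a general way to widen conformal predictive distributions. Section 3 contains the main results. Section 4 works out two examples, and Section 5 concludes. Proofs are in the Appendix.

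## 2. Predictive distributions, covariate shift and certificates

### 2.1. Validity and efficiency

Let $\mathcal D$ denote the calibration data, together with any auxiliary randomization. Following [19], a procedure returns a lower and an upper predictive distribution, $Q^-(y)$ and $Q^+(y)$. These are measurable functions of $(\mathcal D,\mathbf x_{new},y)$, nondecreasing in $y$, with values in $[0,1]$.

**Definition 1.** A procedure is *$\Gamma$-valid* in a scenario if, for every $(P,F)$ in that scenario, every $P'$ satisfying (2) and every $\alpha\in(0,1)$,
$$\Pr\{Q^-(y_{new})\le\alpha\}\le\alpha,\qquad \Pr\{1-Q^+(y_{new})\le\alpha\}\le\alpha .$$

The predictive curve $PV=2\min(Q^-,1-Q^+)$ of such a procedure gives prediction intervals $\{y:PV(y)\ge\alpha\}$ with coverage at least $1-\alpha$, for every $\alpha$.

We measure efficiency by the distance from the oracle who knows $F$. For $\mathbf x_{new}=\mathbf x$, let
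$$\ell(\mathcal D,\mathbf x)=\sup_y\max\big\{|Q^-(y)-F(y\mid\mathbf x)|,\ |Q^+(y)-F(y-\mid\mathbf x)|\big\}.$$
The *risk* at $(P,F)$ is
$$\sup_{P'}\Big[E\Big\{\int\ell(\mathcal D,\mathbf x)\,dP'(\mathbf x)\Big\}^2\Big]^{1/2}.\tag{4}$$
Suprema over $P'$ always refer to (2). The curve $PV$ is uniformly within $2\ell$ of the oracle predictive curve, so $\ell$ controls the intervals of all levels at once.

The risk will be evaluated at distributions for which $\mu_1$ is accurate. Validity is required at all distributions in the scenario. A procedure therefore benefits from a good model only to the extent that the data can confirm its quality.

### 2.2. Widening the split conformal predictive distributions

Put $R_{ij}=y_{ij}-\mu_1(\mathbf x_i)$ and $R_i=R_{i1}$. With $u=y-\mu_1(\mathbf x_{new})$, the split conformal predictive distributions of [19] are
$$Q_0^-(y)=\frac{1+\#\{i:R_i\le u\}}{m+1},\qquad Q_0^+(y)=\frac{\#\{i:R_i<u\}}{m+1}.$$
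Let $H_{\mathbf x}$ be the conditional distribution function of the residual, and write $H=\int H_{\mathbf x}\,dP$ and $H'=\int H_{\mathbf x}\,dP'$. Let $\widehat H$ be the empirical distribution function of $R_1,\dots,R_m$. Define
$$d(\mathbf x)=\sup_u|H_{\mathbf x}(u)-H(u)|,\qquad \Delta=\sup_{P'}\sup_u|H'(u)-H(u)|.$$
The number $\Delta$ is the largest imbalance between bias and residual shift that (2) permits. Norms $\|\cdot\|_q$ of functions of $\mathbf x$ are taken under $P$.

We call a statistic $\widehat\Delta>0$ a *certificate* if $E(\Delta/\widehat\Delta)\le1$ for every $(P,F)$ in the scenario. In other words, $\Delta/\widehat\Delta$ is an e-value [18]. Given a certificate, set
$$Q^-=\min\{1,\ Q_0^-+\widehat\Delta+m^{-1/2}\},\qquad Q^+=\max\{0,\ Q_0^+-\widehat\Delta-m^{-1/2}\}.\tag{5}$$

**Proposition 1.** *If $\widehat\Delta$ is a certificate, then (5) is $\Gamma$-valid. For every integer $k\ge1$, its risk is at most*
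$$(E\widehat\Delta^2)^{1/2}+3m^{-1/2}+\Gamma^{1/(2k)}\|d\|_{2k}.$$

That is, one widening serves all levels, and no part of $\alpha$ has to be reserved for the failure of a confidence bound. Since (5) widens $Q_0^\pm$, it also remains valid for $P'=P$ when the assumed scenario is false.

Our certificates combine estimates $\widehat M_k\ge0$ of moments $M_k\ge0$, for $k$ in a nonempty set of positive integers. Write
$$s_k=k(\Gamma M_k)^{1/(2k)},\qquad s=\inf_k s_k,\qquad \hat s=\min_k k\{\Gamma(\widehat M_k+m^{-1/2})\}^{1/(2k)}.\tag{6}$$
Note that $\hat s\ge m^{-1/4}$. Choosing $k$ from the data costs only a constant, even among infinitely many candidates.

**Lemma 1.** *(a) If $E(M_k-\widehat M_k)_+\le v\,m^{-1/2}$ for all $k$, then $s\le Z\hat s$ for a random variable $Z\ge1$ with $EZ^2\le4(4+v)/3$.*

*(b) If $E\widehat M_k\le M_k+v\,m^{-1/2}$ for some $k$ and $v\ge0$, then $(E\hat s^2)^{1/2}\le s_k+(1+v)^{1/2}B_k$.*

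## 3. Model-based prediction and the boundary of homeostasis

Unless stated otherwise, $m\ge2$, $\Gamma\ge2$, $r\ge0$ and $K\in\{1,2,\dots,\infty\}$ are arbitrary.

### 3.1. The case where $\epsilon$ is independent of $\mathbf x$

Let $J\ge2$ and $b=\mu_0-\mu_1$. Let $D=b(\mathbf x)-b(\mathbf x')$ for independent $\mathbf x,\mathbf x'\sim P$. Form the between-subject and within-subject differences
$$V_i=R_{2i-1}-R_{2i}\quad(i\le m/2),\qquad W_i=y_{i1}-y_{i2}\quad(i\le m).$$
Let $\varphi_V(\omega)=E\cos(\omega V_1)$ and $\varphi_W(\omega)=E\cos(\omega W_1)$, and let $\hat\varphi_V,\hat\varphi_W$ be the corresponding sample averages. The variable $V_1$ is the sum of independent symmetric variables distributed as $D$ and $W_1$. Hence
$$\varphi_V(\omega)=\varphi_W(\omega)\,E\cos(\omega D).\tag{7}$$

We use (7) only at low frequencies, where division by $\varphi_W$ is stable. Let $\lambda_k$ be the $k$-fold convolution of the signed measure $\frac12\delta_0-\frac12\mathrm{Unif}[-1/k,1/k]$. It is supported on $[-1,1]$, has total variation at most one, and satisfies
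$$g_k(t):=\int\cos(\omega t)\,d\lambda_k(\omega)=\Big\{\frac12\Big(1-\frac{\sin(t/k)}{t/k}\Big)\Big\}^k\in[0,1].$$

Fix $\tau>0$, which may depend on the training data. For every $k\ge1$ put
$$M_k=E\,g_k(\tau D),\qquad \widetilde M_k=\int\frac{\hat\varphi_V(\tau\omega)}{\max\{\hat\varphi_W(\tau\omega),1/2\}}\,d\lambda_k(\omega).$$
To guard against a poor choice of $\tau$, compute $\hat\xi=m^{-1}\sum_i\min(\tau^2W_i^2/4,1)$. If $\hat\xi\le1/8$, let $\widehat M_k$ be $\widetilde M_k$ clipped to $[0,1]$. Otherwise let $\widehat M_k=1$.

For a distribution $G$, let $\Omega_G(h)$ be the supremum of the probabilities it gives to closed intervals of length $h$. With $\hat s$ from (6), define
$$\widehat\Delta=C_0\big\{\hat s+\Omega_{\widehat H}(\hat s/\tau)\big\},\qquad C_0=1728.\tag{8}$$

To describe accuracy, fix $\Lambda\ge4$. Let $\mathcal C_{\rm i}(r,K)$ consist of the distributions in scenario (i) for which $\epsilon$ has a density bounded by $\Lambda$ and variance at most $\Lambda^2$, and
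$$\|\mu_0-\mu_1-b_0\|_{2K}\le r\quad\text{for some constant } b_0.$$
Thus $K=1$ corresponds to root mean squared error and $K=\infty$ to uniform error. A constant bias $b_0$ is free, because the shift of the residuals cancels it exactly.

**Theorem 1.** *In scenario (i), there are constants $c,C>0$ depending only on $J$ and $\Lambda$ such that the following hold.*

*(a) For $J\ge2$ and every $\tau>0$, the procedure (5) with (8) is $\Gamma$-valid. No condition on $\mu_0$, $\mu_1$ or the error distribution is needed.*

*(b) For $\tau=1/(3\Lambda)$, its risk is at most $C\psi_K$ throughout $\mathcal C_{\rm i}(r,K)$, simultaneously for all $r$ and $K$.*

*(c) For every $J\ge1$, every $\Gamma$-valid procedure has maximal risk at least $c\psi_K$ over $\mathcal C_{\rm i}(r,K)$.*

*Part (c) holds even if validity is required only for a particular known $P$ and a particular known error density, and only for conditioning on sets of probability at least $1/\Gamma$. It also holds with the loss in (4) averaged under $P'=P$.*

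That is, two measurements per subject are as useful, in the minimax sense, as knowing the error distribution. If that distribution is known, the $W_i$ can be simulated, and (a) and (b) hold with $J=1$.

**Remark.** The proof of (a) shows that $E(\bar\Delta/\widehat\Delta)\le1$ for the larger quantity $\bar\Delta=\sup_{P'}\int d\,dP'$. The set $\{d>\bar\Delta\}$ has probability less than $1/\Gamma$, since otherwise we could condition on it. By Markov's inequality, with probability at least $1-\delta$ we have $d(\mathbf x)\le\widehat\Delta/\delta$ for all but a fraction $1/\Gamma$ of individuals. This also covers subpopulations chosen after seeing the data.

Replicates may be costly, so one might hope to supplement a few of them with a large ordinary sample. With an unknown error distribution, this does not improve the rate.

**Proposition 2.** *In scenario (i) with $J\ge2$, suppose that any finite number of further subjects from $P$, with one response each, is also available. Every $\Gamma$-valid procedure still has maximal risk at least $c\psi_K$ over $\mathcal C_{\rm i}(r,K)$, where $m$ counts only the replicated subjects and $c>0$ depends only on $J$. If $m=0$, the maximal risk is at least $c$, even for $r=0$.*

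The case $m=0$ is a version of the impossibility result of [2].

### 3.2. The case where $\epsilon$ may depend on $\mathbf x$

Now $F$ is unrestricted, and accuracy must refer to the whole residual distribution. Let $\mathcal C_{\rm ii}(r,K)$ consist of all $(P,F)$ with $\|d\|_{2K}\le r$.

For $1\le j\le J$, the function $n_j(u)=\int H_{\mathbf x}(u)^j\,dP$ is the distribution function of $\max(R_{i1},\dots,R_{ij})$. Put $n_0=1$ and, for $1\le k\le J/2$,
$$M_k=\sup_u\int\{H_{\mathbf x}(u)-H(u)\}^{2k}dP=\sup_u\sum_{j=0}^{2k}\binom{2k}{j}n_j(u)\{-n_1(u)\}^{2k-j}.$$
Let $\widehat M_k$ be the last expression with each $n_j$, $j\ge1$, replaced by its empirical distribution function. It is nonnegative, since the sum vanishes for very negative $u$. With $\hat s$ from (6), set
$$\widehat\Delta=\{4(4+v_J)/3\}^{1/2}\,\hat s,\qquad v_J=J(J+1)2^J.\tag{9}$$
For $J=1$, use the vacuous procedure $Q^-=1$, $Q^+=0$.

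**Theorem 2.** *In scenario (ii), let $K'=\min(K,\lfloor J/2\rfloor)$. The procedure (5) with (9) is $\Gamma$-valid and has risk at most $C\psi_{K'}$ throughout $\mathcal C_{\rm ii}(r,K)$. Every $\Gamma$-valid procedure has maximal risk at least $c\psi_{K'}$ over this class. The constants $c,C>0$ depend only on $J$.*

The two theorems identify what the independence of the errors is worth. With it, two replicates give access to every order $k$. Without it, order $k$ requires $2k$ replicates. Table 1 summarizes the findings.

**Table 1.** Optimal risk of a $\Gamma$-valid procedure under uniform model error $r$. The last column takes $\Gamma=m^\beta$ and $r=m^{-\rho}$ with $\beta,\rho>0$.

| Errors | Responses per subject | Order of optimal risk | Risk tends to zero |
|---|---|---|---|
| Scenario (i), unknown law | $J=1$ | $1$ | never |
| Scenario (i), unknown law | $J\ge2$ | $\psi_\infty$ | iff $\beta<1/2$ |
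| Scenario (i), known law (worst case) | $J\ge1$ | $\psi_\infty$ | iff $\beta<1/2$ |
| Scenario (ii) | $J\ge1$ | $\psi_{\lfloor J/2\rfloor}$ | iff $\beta<\min(1/2,\ 2\rho\lfloor J/2\rfloor)$ |

## 4. Examples

**Example 1** *(How much does a better model help?).* Take scenario (i) with $J=2$ and $K=\infty$. If $\Gamma\ge\sqrt m$, then every $B_k\ge1$, and the optimal risk is of order one even for the true model.

Now let $\Gamma=m^\beta$ with $0<\beta<1/2$, and let $r=m^{-\rho}$ with $\rho>0$. By (3), the optimal risk is of order $m^{-\kappa}$, where
$$\kappa=\max_{j\ge1}\min\Big\{\rho-\frac{\beta}{2j},\ \frac{1-2\beta}{4j}\Big\}.$$
The first entry increases in $j$ and the second decreases. The first is at most the second exactly when $\rho\le1/(4j)$. Therefore
$$\kappa=\begin{cases}\dfrac{1-2\beta}{4},&\rho\ge\dfrac14,\\[3mm]\max\Big\{\rho-\dfrac{\beta}{2k},\ \dfrac{1-2\beta}{4(k+1)}\Big\},&\dfrac1{4(k+1)}\le\rho<\dfrac1{4k},\quad k=1,2,\dots\end{cases}$$

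The exponent is positive for every $\rho>0$, and accuracy beyond $m^{-1/4}$ brings no further gain. Below $\rho=1/4$ it is a staircase with infinitely many steps. On the first fraction $2\beta$ of each interval $[1/(4k+4),1/(4k))$, a better model does not improve the rate. On the remainder, the rate improves in proportion to the model error.

The formula also gives the weakest accuracy that suffices. For $\Gamma=m^\beta$ and a general sequence $r=r_m$, the optimal risk tends to zero if and only if
$$r=o\Big\{\Big(\frac{\log\log m}{\log m}\Big)^{2\beta/(1-2\beta)}\Big\}.\tag{10}$$
To see this, put $z=m^{(1-2\beta)/(4k)}$ and $z_0=\log m/\log\log m$. Then
$$A_k=rz^{2\beta/(1-2\beta)},\qquad B_k=\frac{(1-2\beta)\log m}{4z\log z}.$$
Thus $B_k\to0$ exactly when $z/z_0\to\infty$, which proves necessity. For sufficiency, choose $z_*\le\log m$ with $z_*/z_0\to\infty$ and $rz_*^{2\beta/(1-2\beta)}\to0$. The integer $k=\lfloor(1-2\beta)\log m/(4\log z_*)\rfloor$ gives $z/z_*\to1$.

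**Example 2** *(Poisson regression).* Xie and Zheng illustrate the failure in scenario (ii) with Poisson responses. Here the known form of the noise can take the place of replicates.

Let $J=1$ and $y\mid\mathbf x\sim\mathrm{Poisson}(\mu_0(\mathbf x))$, with $\mu_0\ge0$ arbitrary. Suppose $0\le\mu_1\le\Lambda$, and let $F_1(\cdot\mid\mathbf x)$ be the Poisson distribution function with mean $\mu_1(\mathbf x)$. With $0^0=1$, define for all $k\ge1$
$$\widehat M_k=\Big[\frac1{4^km}\sum_{i=1}^m\sum_{j=0}^{2k}\binom{2k}{j}(-1)^j\Big(1-\frac j{2k}\Big)^{y_{i1}}e^{j\mu_1(\mathbf x_i)/(2k)}\Big]_+ .$$
Let $\widehat\Delta=24e^{\Lambda/2}\hat s$, and set
$$Q^-(y)=\min\{1,F_1(y\mid\mathbf x_{new})+\widehat\Delta\},\qquad Q^+(y)=\max\{0,F_1(y-\mid\mathbf x_{new})-\widehat\Delta\}.$$

**Proposition 3.** *This procedure is $\Gamma$-valid over all Poisson regressions. If $\|\mu_0-\mu_1\|_{2K}\le r$, its risk is at most $C\psi_K$, where $C$ depends only on $\Lambda$.*

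## 5. Conclusion

Homeostasis can be restored under an unknown covariate shift once the data separate noise from model bias. Its price is given by (3), up to constants, for every sample size, model error and size of shift. Better learning models do yield better valid predictions, but in steps, and only until their error reaches $m^{-1/4}$. No model is good enough for shifts with $\Gamma\ge\sqrt m$.

The results have limitations. They identify rates, and the constants in (8) and (9) are far too large for routine use. The loss concerns the whole predictive distribution, so an interval at a single level may be cheaper to protect. The least favorable regression functions are rough, and smoothness assumptions could change the answer. For Poisson responses we have proved only an upper bound.

## Appendix A. Proofs

Let $Y=\sqrt m\sup_u|\widehat H(u)-H(u)|$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12] states that $\Pr(Y>t)\le2e^{-2t^2}$ for any iid sample. Hence $EY^2\le1$.

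For $g\ge0$ and $k\ge1$, Jensen's inequality, the Cauchy–Schwarz inequality and (2) give
$$\int g\,dP'\le\Big(\int g^k\,dP'\Big)^{1/k}\le\Gamma^{1/(2k)}\|g\|_{2k}.\tag{A.1}$$
The same bound holds with $P'\otimes P$ and $P\otimes P$ in place of $P'$ and $P$.

### A.1. Proof of Proposition 1

For $a,z>0$ and $\delta\ge0$ we have
$$(a-z+\delta)\mathbf 1(z\le a)\le a+\min(a,\delta)\,(\delta/z-1).\tag{A.2}$$
Indeed, the right side is always nonnegative. For $z\le a$ the claim is equivalent to $(\delta-z)\{\min(a,\delta)-z\}\ge0$, which holds both when $\delta\ge z$ and when $\delta<z$.

Fix $P'$ and $\alpha$, and put $a=\alpha-m^{-1/2}$ and $R_{new}=y_{new}-\mu_1(\mathbf x_{new})$. If $a\le0$, the event $Q^-(y_{new})\le\alpha$ is empty. Otherwise, since $Q_0^-(y_{new})\ge\widehat H(R_{new})$, this event implies
$$\widehat\Delta\le a\qquad\text{and}\qquad H'(R_{new})\le a-\widehat\Delta+\Delta+Ym^{-1/2}.$$
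Given $\mathcal D$, the variable $R_{new}$ has distribution $H'$. Thus $\Pr\{H'(R_{new})\le t\mid\mathcal D\}\le t$ for $t\ge0$. By (A.2),
$$\Pr\{Q^-(y_{new})\le\alpha\}\le a+\min(a,\Delta)\{E(\Delta/\widehat\Delta)-1\}+m^{-1/2}EY\le\alpha .$$
The argument for $1-Q^+$ is identical, with $1-\widehat H(R_{new}-)$ and $1-H'(R_{new}-)$.

Finally,
$$\ell(\mathcal D,\mathbf x)\le\widehat\Delta+m^{-1/2}+(m+1)^{-1}+Ym^{-1/2}+d(\mathbf x).$$
The risk bound follows from (A.1) and Minkowski's inequality. ∎

### A.2. Proof of Lemma 1

(a) Let $Z_k=\sqrt m\,(M_k-\widehat M_k)_+$, so that $M_k\le(1+Z_k)(\widehat M_k+m^{-1/2})$. Put
$$Z=2\Big\{1+\sum_k4^{-k}(1+Z_k)\Big\}^{1/2}.$$
Since $Z\ge2$, we have $1+Z_k\le4^k(Z/2)^2\le Z^{2k}$ for every $k$. Hence $s\le Z\hat s$. Moreover, $EZ^2\le4\{1+(1+v)/3\}$.

(b) By concavity of $t\mapsto t^{1/k}$,
$$E\hat s^2\le k^2\Gamma^{1/k}\{M_k+(1+v)m^{-1/2}\}^{1/k}.$$
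Take square roots and use the subadditivity of $t\mapsto t^{1/(2k)}$. ∎

### A.3. Proof of Theorem 1(a) and (b)

*Step 1: estimating $M_k$.* Let $\xi=E\hat\xi$. Since $\cos t\ge1-2\min(t^2/4,1)$, we have $\varphi_W\ge1-2\xi$ on $[-\tau,\tau]$.

Suppose $\xi\le1/4$. Then $\varphi_W\ge1/2$ on this interval. By (7), $|\varphi_V|\le\varphi_W$ there, and $M_k=\int(\varphi_V/\varphi_W)(\tau\omega)\,d\lambda_k(\omega)$. At each point of the interval,
$$\Big|\frac{\hat\varphi_V}{\max(\hat\varphi_W,1/2)}-\frac{\varphi_V}{\varphi_W}\Big|\le2|\hat\varphi_V-\varphi_V|+2|\hat\varphi_W-\varphi_W|.$$
As $\lfloor m/2\rfloor\ge m/3$, the right side has mean at most $2(\sqrt3+1)m^{-1/2}$. Integrating against $|\lambda_k|$ gives $E|\widetilde M_k-M_k|\le6m^{-1/2}$. Also, $(M_k-\widehat M_k)_+\le|\widetilde M_k-M_k|$ because $M_k\in[0,1]$.

Suppose instead that $\xi>1/4$. Then $(M_k-\widehat M_k)_+\le\mathbf 1(\hat\xi\le1/8)$. Since $E|\hat\xi-\xi|\le\frac12m^{-1/2}$, this indicator has mean at most $4m^{-1/2}$.

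In either case,
$$E(M_k-\widehat M_k)_+\le6m^{-1/2}.\tag{A.3}$$
If $\xi\le1/16$, then also $\Pr(\hat\xi>1/8)\le8m^{-1/2}$, and so
$$E\widehat M_k\le M_k+14m^{-1/2}.\tag{A.4}$$

*Step 2: from moments to the bias under a shift.* We have
$$\min(t^2,1)/7\le1-(\sin t)/t\le t^2/6.$$
The lower bound follows from the Taylor series for $|t|\le1$, and from $(\sin t)/t\le\sin1$ for $|t|\ge1$. Consequently,
$$\{\min(|t|,1)/(4k)\}^{2k}\le g_k(t)\le\{|t|/(2k)\}^{2k}.\tag{A.5}$$
Let $T=\min(\tau|D|,1)$, regarded as a function of $(\mathbf x,\mathbf x')$. By (A.1) and (A.5), its mean under $P'\otimes P$ is at most $4s_k$ for every $k$. Thus
$$\int T\,d(P'\otimes P)\le4s\tag{A.6}$$
for every admissible $P'$, including $P'=P$.

*Step 3: from the bias to probabilities.* We claim that
$$\Delta\le\bar\Delta:=\sup_{P'}\int d\,dP'\le8s+72\,\Omega_H(s/\tau).\tag{A.7}$$
The first inequality is immediate. The second is trivial if $s>1/8$. If $s=0$, then (A.6) shows that $b$ is almost surely constant, so $\bar\Delta=0$.

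Let $0<s\le1/8$ and $h=8s/\tau$, and let $G$ be the distribution function of $\epsilon$. Since $H_{\mathbf x}(u)=G(u-b(\mathbf x))$,
$$d(\mathbf x)\le\int\Omega_G(|b(\mathbf x)-b(\mathbf x')|)\,dP(\mathbf x').$$
Covering an interval by intervals of length $h$ gives $\Omega_G(t)\le(1+t/h)\Omega_G(h)$. Treating $\tau|D|>1$ and $\tau|D|\le1$ separately, we obtain
$$\Omega_G(|D|)\le T+\{1+T/(8s)\}\Omega_G(h).$$
By (A.6), $\bar\Delta\le4s+\frac32\Omega_G(h)$.

Under $P\otimes P$ we have $\Pr(|D|>h)\le\Pr(T\ge8s)\le1/2$. Hence some interval of length $2h$ contains $b(\mathbf x)$ with probability at least $1/2$. The residual is the sum of the independent variables $b(\mathbf x)$ and $\epsilon$. Therefore
$$\tfrac12\Omega_G(h)\le\Omega_H(3h)\le24\,\Omega_H(s/\tau),$$
which proves (A.7).

*Step 4: validity.* By (A.3) and Lemma 1(a), $s\le Z\hat s$ with $Z\ge1$ and $EZ^2\le16$. Also, $|\Omega_H-\Omega_{\widehat H}|\le2Ym^{-1/2}\le2Y\hat s$ at every length. Hence
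$$\Omega_H(s/\tau)\le\lceil Z\rceil\,\Omega_H(\hat s/\tau)\le2Z\{\Omega_{\widehat H}(\hat s/\tau)+2Y\hat s\}.$$
Substituting in (A.7),
$$\bar\Delta\le144\,Z(1+2Y)\{\hat s+\Omega_{\widehat H}(\hat s/\tau)\}.$$
The Cauchy–Schwarz inequality gives $E\{Z(1+2Y)\}\le12$. Thus $E(\bar\Delta/\widehat\Delta)\le1$, and Proposition 1 proves (a).

*Step 5: efficiency.* On $\mathcal C_{\rm i}(r,K)$ with $\tau=1/(3\Lambda)$, we have $\xi\le\tau^2\Lambda^2/2=1/18$, so (A.4) applies. Fix an integer $k\le K$. Then $\|D\|_{2k}\le2r$, and (A.5) gives $s_k\le\tau A_k$. By Lemma 1(b),
$$(E\hat s^2)^{1/2}\le\tau A_k+4B_k.$$
Both $G$ and $H$ have densities bounded by $\Lambda$. Therefore
$$\Omega_{\widehat H}(\hat s/\tau)\le\Lambda\hat s/\tau+2Ym^{-1/2},\qquad \|d\|_{2k}\le2\Lambda r.$$
Since $m^{-1/2}\le B_k$, Proposition 1 bounds the risk by $C(A_k+B_k)$, with $C$ depending only on $\Lambda$. The risk is also at most one, so (b) follows. ∎

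### A.4. Proof of the upper bound in Theorem 2

The polynomial defining $M_k$ has coefficients of total absolute value $4^k$. Each of its monomials is a product of at most $2k+1$ factors in $[0,1]$. It is therefore Lipschitz in $(n_1,\dots,n_J)$ for the maximum norm, with constant $(J+1)2^J$. Applying the Dvoretzky–Kiefer–Wolfowitz–Massart inequality to each $n_j$ gives
$$E|\widehat M_k-M_k|\le v_Jm^{-1/2}.$$

Applying (A.1) to $|H_{\mathbf x}(u)-H(u)|$ for each $u$ gives $\Delta\le(\Gamma M_k)^{1/(2k)}\le s_k$. By Lemma 1(a), the statistic (9) is a certificate.

On $\mathcal C_{\rm ii}(r,K)$ we have $M_k\le r^{2k}$ for $k\le K'$, so $s_k\le JA_k$. Lemma 1(b) and Proposition 1 give the risk bound. The case $J=1$ is trivial. ∎

### A.5. Proof of the lower bounds in Theorems 1 and 2

Fix a $\Gamma$-valid procedure and let $\mathcal R$ be its maximal risk over the relevant class. Constants in this subsection, including those implied by $\gtrsim$, depend only on $J$.

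*Step 1: a one-parameter family.* In each scenario we construct continuous residual distributions $H_\theta$, $|\theta|\le1$. Write $p_\theta$ for the joint density of $J$ independent draws from $H_\theta$. For some $c_1>0$ and $L\ge1$, the family will satisfy
$$\sup_u|H_\theta(u)-H_0(u)|\le2|\theta|,\qquad \int H_0\,dH_\theta\le\frac12-c_1\theta\quad(\theta\ge0),\tag{A.8}$$
$$p_\theta=p_0\Big(1+\sum_{j\ge1}a_j\theta^j\Big)\quad\text{for functions } a_j\text{ with }|a_j|\le L^j/j!.\tag{A.9}$$

In scenario (ii), let $H_\theta$ have density $1-\theta\,\mathrm{sign}(u)$ on $[-1/2,1/2]$. Then (A.8) and (A.9) hold with $c_1=1/4$ and $L=J$. In addition, $a_j=0$ for $j>J$.

In scenario (i), let $f$ be the convolution of the density $\frac32(1+|u|)^{-4}$ with the density proportional to $\{\sin(u/4)/u\}^4$. It is symmetric, positive and bounded by $3/2$, and its variance is $1+12=13$. It is thus an admissible error density for $\mathcal C_{\rm i}(r,K)$.

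From the first factor, $f$ inherits the inequality $f(u-t)\le(1+|t|)^4f(u)$. Because of the second, its Fourier transform vanishes outside $[-1,1]$. Choose a Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$. Then $f=f*\phi$ and $f^{(j+1)}=f^{(j)}*\phi'$. By induction,
$$|f^{(j)}|\le L_0^jf,\qquad L_0=\max\Big\{1,\int|\phi'(t)|(1+|t|)^4dt\Big\}.\tag{A.10}$$

Let $H_\theta$ have density $f(u+\theta)$, which corresponds to the bias $b=-\theta$. Leibniz's rule and Taylor's theorem give (A.9) with $L=JL_0$. The first part of (A.8) follows from $f\le3/2$. For the second, let $\epsilon,\epsilon'$ be independent with density $f$. Then $\int H_0\,dH_\theta=\frac12-\Pr(0<\epsilon-\epsilon'<\theta)$, and $\epsilon-\epsilon'$ has a positive continuous density.

In both scenarios, if the residual at $\mathbf x$ has distribution $H_{\theta(\mathbf x)}$ and $\|\theta\|_{2K}\le r$, then $(P,F)$ belongs to the relevant class. In scenario (ii), this is because $d\le(|\theta|+\|\theta\|_1)/2$.

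Put $\theta_0=1/(3L)$. For a distribution $\pi$ on $[-\theta_0,\theta_0]$, write $p_\pi=\int p_\theta\,d\pi$. By (A.9),
$$p_\pi\ge(2-e^{1/3})p_0\ge p_0/2.\tag{A.11}$$

*Step 2: hiding the bias in the covariate.* Let $P$ be uniform on $(0,1)$; in higher dimensions use the first coordinate of the unit cube. Divide the interval into $N$ equal cells. Given $\pi$, with quantile function $q$, and independent uniform variables $U=(U_1,\dots,U_N)$, set
$$\theta_U(x)=q\big((Nx+U_{\lceil Nx\rceil})\bmod1\big).$$
For every fixed $U$, the variable $\theta_U(x)$ has distribution exactly $\pi$ under $P$. For fixed points in distinct cells, the values of $\theta_U$ are iid from $\pi$.

Finitely many covariates lie in distinct cells with probability tending to one as $N\to\infty$. After averaging over $U$, the distribution of $\mathcal D$ therefore converges in total variation to the following limit. The covariates are uniform, and the residual vectors are iid from $p_\pi$, independently of the covariates. We write $E_\pi$ for expectation under this limit.

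As a first application, let $\bar r=\min(r,\theta_0)$, $\pi=(\delta_0+\delta_{\bar r})/2$ and $P'=P$. In the limit, $\theta_U(x_{new})$ is independent of $(\mathcal D,x_{new})$. By the triangle inequality and (A.8),
$$\mathcal R\ge\frac12\sup_u|H_{\bar r}(u)-H_0(u)|\ge\frac12\int(H_{\bar r}-H_0)\,dH_{\bar r}\ge\frac{c_1\bar r}{2}.\tag{A.12}$$
This settles the case $r>\theta_0$. From now on, $r\le\theta_0$.

*Step 3: comparing two bias distributions.* Suppose $\pi_0,\pi_1$ are distributions on $[-\theta_0,\theta_0]$ and $t>0$, with
$$\|\theta\|_{L^{2K}(\pi_0)}\le r,\qquad \pi_1(\{t\})\ge1/\Gamma,\qquad |p_{\pi_1}-p_{\pi_0}|\le m^{-1/2}p_{\pi_0}.\tag{A.13}$$
We claim that $\mathcal R\gtrsim t$.

Build $\theta_U$ from $\pi_1$, and let $P'$ be $P$ conditioned on $\{\theta_U=t\}$. This shift satisfies (2) for every $U$. Validity implies $E\,Q^-(y_{new})\ge1/2$ for every $U$.

On the set where all $m+1$ covariates lie in distinct cells, the joint density of the calibration data and $x_{new}$, averaged over $U$, is
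$$E_U\Big[\frac{\mathbf 1\{\theta_U(x_{new})=t\}}{\pi_1(\{t\})}\prod_{i=1}^m p_{\theta_U(x_i)}(R_{i1},\dots,R_{iJ})\Big]=\prod_{i=1}^mp_{\pi_1}(R_{i1},\dots,R_{iJ}).$$
So, in the limit $N\to\infty$, the covariate $x_{new}$ is uniform and independent of $\mathcal D$, while $R_{new}$ is an independent draw from $H_t$.

Define
$$S(\mathcal D)=\int\sup_u\big|Q^-(\mathcal D,x,\mu_1(x)+u)-H_0(u)\big|\,dP(x).$$
Then $\frac12\le E_{\pi_1}S+\int H_0\,dH_t$, and (A.8) gives $E_{\pi_1}S\ge c_1t$.

By (A.13), the likelihood ratio of the two limits has second moment at most $(1+1/m)^m\le e$ under $E_{\pi_0}$. The Cauchy–Schwarz inequality yields
$$(E_{\pi_0}S^2)^{1/2}\ge c_1t/2.$$

Now build $\theta_U$ from $\pi_0$ and take $P'=P$. Every resulting distribution lies in the accuracy class, and $\int\ell\,dP\ge S-2r$ by (A.8). Averaging over $U$ and letting $N\to\infty$ gives $\mathcal R\ge c_1t/2-2r$. By (A.12), $2r\le4\mathcal R/c_1$, and the claim follows.

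*Step 4: matching moments.* Set $A_0=\infty$. Fix $k\ge1$ and write $n=k-1$. Suppose $t>0$ and
$$r\le t\le\min(\theta_0,A_n/5).$$
If $n\ge1$, this forces $r>0$, and we take the nodes $z_i=ir^2/n$ for $0\le i\le n$. If $n=0$, we take the single node $z_0=0$.

Lagrange interpolation provides weights $\gamma_i$ with $g(t^2)=\sum_i\gamma_ig(z_i)$ for all polynomials $g$ of degree at most $n$. In particular, $\sum_i\gamma_i=1$. For $n\ge1$, since $|t^2-z_i|\le t^2$,
$$\sum_i|\gamma_i|\le\Big(\frac{nt^2}{r^2}\Big)^n\sum_{i=0}^n\frac1{i!(n-i)!}\le\Big(\frac{2et^2}{r^2}\Big)^n\le\Big(\frac{3t}r\Big)^{2n}\le\frac\Gamma2 .$$
For $n=0$, the sum equals $1\le\Gamma/2$.

Let $\gamma_i^\pm$ denote positive and negative parts, and put $w=1-(2/\Gamma)\sum_i\gamma_i^+\ge0$. Then
$$\nu_0=w\delta_0+\frac2\Gamma\sum_i\gamma_i^+\delta_{z_i},\qquad \nu_1=w\delta_0+\frac2\Gamma\Big(\delta_{t^2}+\sum_i\gamma_i^-\delta_{z_i}\Big)$$
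are probability measures with equal moments up to order $n$. Let $\pi_a$ be the distribution of $\pm\sqrt z$, where $z\sim\nu_a$ and the sign is fair and independent.

The distribution $\pi_0$ is supported on $[-r,r]$. The distribution $\pi_1$ is supported on $[-t,t]$ and has $\pi_1(\{t\})\ge1/\Gamma$. Their moments agree up to order $2k-1$. For $j\ge2k$,
$$\Big|\int\theta^jd(\pi_1-\pi_0)\Big|\le\frac2\Gamma\Big(t^j+\sum_i|\gamma_i|z_i^{j/2}\Big)\le\frac4\Gamma(3t)^j.$$
Using (A.9), $3Lt\le1$ and $(2k)!\ge(2k/e)^{2k}$, we obtain
$$|p_{\pi_1}-p_{\pi_0}|\le p_0\,\frac4\Gamma\sum_{j\ge2k}\frac{(3Lt)^j}{j!}\le\eta\,p_0,\qquad \eta:=\frac{4e}\Gamma\Big(\frac{3eLt}{2k}\Big)^{2k}.\tag{A.14}$$

*Step 5: three lower bounds.* First take $t=c_2\min(1,A_{k-1},B_k)$, where $c_2\le\min(\theta_0,1/5)$ is a small positive constant independent of $k$. If $t\le r$, then (A.12) already gives $\mathcal R\gtrsim t$. Otherwise Step 4 applies. Since $B_k^{2k}=k^{2k}\Gamma m^{-1/2}$, for small $c_2$ we have
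$$\eta\le4e(3eLc_2/2)^2m^{-1/2}\le\tfrac12m^{-1/2}.\tag{A.15}$$
Together with (A.11), this verifies (A.13). Thus
$$\mathcal R\gtrsim\min(1,A_{k-1},B_k)\qquad\text{for every }k\ge1.\tag{A.16}$$

Second, if $K<\infty$, take $t=\min(\theta_0,A_K)$ and $\pi_0=\pi_1=(1-1/\Gamma)\delta_0+\delta_t/\Gamma$. These satisfy (A.13), so
$$\mathcal R\gtrsim\min(1,A_K).\tag{A.17}$$

Third, in scenario (ii), take $n=\lfloor J/2\rfloor$ and $t=c_2\min(1,A_n)$. If $t\le r$, use (A.12). Otherwise Step 4 matches moments up to order $2n+1\ge J$, so that $p_{\pi_1}=p_{\pi_0}$. Hence
$$\mathcal R\gtrsim\min(1,A_{\lfloor J/2\rfloor}).\tag{A.18}$$

*Step 6: conclusion.* Let $K_*=K$ in scenario (i) and $K_*=K'$ in scenario (ii), and write $\psi=\psi_{K_*}$. If $K_*=0$, use (A.18). Assume now that $K_*\ge1$.

Suppose some integer $k$ with $1\le k\le K_*$ has $A_k<\psi/2$, and take the smallest one. Then $A_{k-1}\ge\psi/2$. Since $A_k+B_k\ge\psi$, also $B_k\ge\psi/2$. So (A.16) gives $\mathcal R\gtrsim\psi$.

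Suppose there is no such $k$. If $K_*<\infty$, then $A_{K_*}\ge\psi/2$, and (A.17) or (A.18) applies. If $K_*=\infty$, then $r=\lim_kA_k\ge\psi/2$, and (A.12) applies.

The argument used one covariate distribution, only shifts obtained by conditioning, and the loss only at $P'=P$. In scenario (i) it used one error density. This proves the final assertions of Theorem 1 as well. ∎

### A.6. Proof of Proposition 2

The proofs of (A.12) and (A.17) are unaffected by additional subjects. It remains to recover (A.16), and again we may assume $t>r$.

Take the symmetric distributions $\pi_0,\pi_1$ of Step 4. For $a=0,1$, pair the bias distribution $\pi_a$ with the error density
$$f_a=f*\pi_{1-a}.$$
An unreplicated residual then has density $f*\pi_0*\pi_1$ in both cases. In the limit of Step 2, the additional subjects contribute nothing to the likelihood ratio.

The one-response versions of (A.11) and (A.14) give $f_0\ge f/2$ and $|f_1-f_0|\le\eta f\le2\eta f_0$. The density $f_0$ is symmetric, is bounded by $3/2$, has variance at most $14$, and inherits (A.10). Its location family therefore satisfies (A.9), and satisfies (A.8) with $c_1/4$ in place of $c_1$. Use this family as $H_\theta$.

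For a replicated subject, pass from $(\pi_0,f_0)$ to $(\pi_1,f_0)$ and then to $(\pi_1,f_1)$. By (A.11) and (A.14), the first change multiplies the joint density by a factor in $[1-2\eta,1+2\eta]$. The second multiplies it by a factor in $[(1-2\eta)^J,(1+2\eta)^J]$. By (A.15), the total factor is within $m^{-1/2}$ of one when $c_2$ is small enough.

Under $(\pi_1,f_1)$, the new residual in Step 3 has density $f_1(u+t)$. This is within total variation distance $\eta$ of $H_t$. By (A.14), $\eta\le Ct^2$ for small $c_2$. The mean of $S$ under $(\pi_1,f_1)$ is therefore at least $c_1t/4-Ct^2\ge c_1t/8$.

The rest of Step 3 is unchanged apart from constants. It gives (A.16), and Step 6 gives $\mathcal R\gtrsim\psi_K$. If $m=0$, the likelihood ratio is identically one, and the same argument with $k=1$ and $t=c_2$ gives $\mathcal R\gtrsim1$. ∎

### A.7. Proof of Proposition 3

Let $b=\mu_0-\mu_1\ge-\Lambda$. For $0\le t\le1$, the Poisson generating function gives
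$$E\{(1-t)^ye^{t\mu_1(\mathbf x)}\mid\mathbf x\}=e^{-tb(\mathbf x)}.$$
Before taking the positive part, $\widehat M_k$ is therefore an average of iid terms bounded in absolute value by $e^\Lambda$, with mean
$$M_k=\int\{(1-e^{-b/(2k)})/2\}^{2k}\,dP.$$
Hence $E|\widehat M_k-M_k|\le e^\Lambda m^{-1/2}$. Moreover,
$$\frac{\min(|b|,1)}{4k}\le|1-e^{-b/(2k)}|\le\frac{e^{\Lambda/2}|b|}{2k}.$$
By (A.1), the quantity $\Delta_1=\sup_{P'}\int\min(|b|,1)\,dP'$ is at most $8s$. Lemma 1(a) gives $E(s/\hat s)\le3e^{\Lambda/2}$. Thus $E(\Delta_1/\widehat\Delta)\le1$.

Coupling two Poisson variables through an independent Poisson increment shows that
$$\sup_y|F_1(y\mid\mathbf x)-F(y\mid\mathbf x)|\le\min(|b(\mathbf x)|,1).$$
Given $\mathcal D$, each of the two events in Definition 1 therefore has probability at most $(\alpha-\widehat\Delta+\Delta_1)\mathbf 1(\widehat\Delta\le\alpha)$. Validity follows from (A.2).

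Finally, the risk is at most $(E\widehat\Delta^2)^{1/2}+\Delta_1$. For $k\le K$ we have $\Delta_1\le A_k$ and $s_k\le e^{\Lambda/2}A_k/4$. Lemma 1(b) completes the proof. ∎
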